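# HOW MANY SIMULATIONS DOES A SYMMETRY SAVE? THE SAMPLE COMPLEXITY OF EQUIVARIANT ANALYTIC OPERATORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Equivariant neural operators can be far more accurate than unconstrained ones trained on the same simulations. We determine how much data a symmetry saves in the worst case, when inputs may be chosen and outputs are observed exactly. The symmetry is any compact Lie group $G$ acting isometrically on fields over a compact $d$-dimensional domain, under standard spectral assumptions. We treat bounded holomorphic operators with uniform error on a complex Sobolev ball, and a Hilbert class of analytic operators with Gaussian inputs.

For accuracy $\varepsilon$ and input smoothness $s$, set $N=\varepsilon^{-d/s}$. In both settings, the optimal number of simulations is $N\exp((\varphi+o(1))\sqrt{\log N})$, where
$$\varphi=2\operatorname{sgn}(a-\kappa)\sqrt{a-\kappa+\kappa\log(\kappa/a)}.$$
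Here $a$ is the Weyl constant of the inputs, and $\kappa d$ is the dimension of the group of motions that $G$ induces on the domain. Unlike in finite dimensions, symmetry therefore never improves the algebraic rate for these classes. Nevertheless, a continuous spatial symmetry saves more than any power of $\log N$. Internal symmetries save only a polylogarithmic factor, which in the uniform setting is $(\log N)^{\dim G/4}$ up to a factor $\log\log N$. The upper bounds are attained by equivariant DeepONets with polynomial branches.

## 1 INTRODUCTION

Each training example for a neural operator requires a numerical solve. If the solution operator commutes with a group, one solve reveals its values on an entire orbit of inputs. For a continuous group this is a continuum of examples, and it is not evident how many independent solves they replace.

Anonymous (2026) construct equivariant versions of the DeepONet (Lu et al., 2021) and prove that they are universal. In their experiments, equivariance reduces the error substantially for rotations of a sphere and of an annulus. The reduction is smaller, and needs a larger model, for a $\mathrm U(2)$ symmetry that acts only on field values. They leave a quantitative account of such savings open.

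Two lines of work bear on this question. The first concerns finite-dimensional inputs. Finite groups effectively multiply the sample size by their order (Bietti et al., 2021), and Mei et al. (2021) find polynomial gains as the dimension grows. The result closest to ours is that of Tahmasebi & Jegelka (2023). For Sobolev regression on a manifold, they show that a Lie group replaces the dimension in the minimax exponent by that of the quotient. Siegel et al. (2026) prove related approximation rates. Tahmasebi & Weber (2026) express exact identification under finite groups through generic ranks. Subtracting $\dim G$ from the input dimension, however, has no meaning for a function space.

The second line treats infinitely many variables without symmetry. Algebraic rates are known for holomorphic operators (Adcock et al., 2024; Hoang et al., 2026) and for Hermite spaces (Gnewuch et al., 2023). The relevant polynomial spaces are counted by multiplicative partitions (Bonito et al., 2019), whose average order is due to Oppenheim (1927). To our knowledge, the effect of a Lie group on these complexities has not been determined.

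**Contributions.** For the two operator classes of Section 2.2, with exact data at chosen inputs, we prove the following.

1. We find the sample complexity under continuous spatial symmetry, including the exact constant in its second-order term (Theorem 2.1).
2. We show that internal and finite symmetries give at most a polylogarithmic gain. In the uniform model we identify its exponent as $\dim G/4$ (Theorem 2.2).
3. We show that the algebraic rate does improve, in the uniform model, for polynomial operators of a fixed, sufficiently large odd degree. We compute the improved rate (Theorem 2.3).

Section 2 states the results, Section 3 applies them to the groups of Anonymous (2026), and Section 4 discusses their scope. Appendix A develops the tools, and Appendix B contains the proofs.

## 2 THE SAMPLE COMPLEXITY OF EQUIVARIANT OPERATORS

### 2.1 Groups, Fields, and Inputs

Let $\Omega$ be a compact connected Riemannian manifold of dimension $d\ge1$, possibly with boundary or corners. Let $X$ be the real Hilbert space of square-integrable sections of a Euclidean vector bundle over $\Omega$. A compact Lie group $G$ acts smoothly and faithfully by bundle isometries that cover isometries of $\Omega$. The *internal subgroup* $G_{\rm int}$ consists of the elements fixing every point of $\Omega$. Set
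$$m=\dim(G/G_{\rm int}),\qquad \kappa=m/d.$$
For $g\in G_{\rm int}$, let $\psi(g)$ be its trace on a fiber divided by the fiber dimension. This does not depend on the fiber. Set $\psi=0$ outside $G_{\rm int}$.

We measure smoothness with a positive definite self-adjoint operator $A$ that has compact resolvent and commutes with $G$. We assume the following throughout, with $0<t\le1$.

- **(A1)** The number of eigenvalues up to $\lambda$ is $c_A\lambda^{d/2}(1+O(\lambda^{-c}))$, for some $c_A,c>0$.
- **(A2)** The operator $e^{-tA}$ has a continuous kernel bounded by $Ct^{-d/2}\exp(-\operatorname{dist}(y,y')^2/(Ct))$.
- **(A3)** For $\xi$ in the Lie algebra and $u$ a finite sum of eigenvectors, $\|\xi u\|\le C|\xi|\,\|A^{1/2}u\|$.
- **(A4)** Uniformly for $g\in G_{\rm int}$, $\operatorname{tr}(ge^{-tA})=\psi(g)\operatorname{tr}e^{-tA}+O(t^{(1-d)/2})$.

These are standard properties of $A=\tau-\Delta$ with $\tau>0$. Examples include the scalar and Hodge Laplacians on a sphere, and componentwise Dirichlet or Neumann Laplacians on smooth domains and rectangles.

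Fix a smoothness $s>0$ and an amplitude $R>0$ with $\|RA^{-s/2}\|<1$. Put $p=s/d$ and define $S$ by $S^{-p}=RA^{-s/2}$. Its eigenvalues $1<x_1\le x_2\le\cdots$ satisfy
$$\#\{j:x_j\le x\}=ax+O(x^{1-\theta}),\qquad a=c_AR^{1/p},\tag{2.1}$$
for some $0<\theta<1/2$. Let $u_j$ be the coordinates of $u$ in an orthonormal eigenbasis. The *weight* of the monomial $u^\nu=\prod_ju_j^{\nu_j}$ is $x^\nu=\prod_jx_j^{\nu_j}$.

The output space $Y$ is a separable real Hilbert space with a continuous orthogonal representation of $G$. We require only that a nonzero continuous equivariant affine map $X\to Y$ exist. This holds for time stepping, where $Y=X$, and for invariant scalar outputs.

### 2.2 Two Operator Classes

**The uniform model.** The class consists of the holomorphic maps $\mathcal F$ from the open unit ball of $X_{\mathbb C}$ to $Y_{\mathbb C}$ that are bounded by $1$ and real on real inputs. Error is measured in the supremum norm over the Sobolev ball
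$$K=\{u\in X_{\mathbb C}:\|A^{s/2}u\|\le R\}.$$
Since powers of $A$ are intertwiners, $X$ may equally be replaced by any Sobolev space defined by $A$.

**The Gaussian model.** Assume $s>d/2$, and let $\mu=\mathcal N(0,R^2A^{-s})$ be the associated Matérn field. Let $H_\nu$ be the orthonormal Hermite polynomials in the standard normal variables $x_j^pu_j$. The class consists of the maps $\mathcal F=\sum_\nu F_\nu H_\nu$ with $F_\nu\in Y$ and
$$\|\mathcal F\|_{\mathcal H}^2=\sum_\nu (x^\nu)^{2p}\|F_\nu\|^2=\sum_{k\ge0}\frac{\|\mathbb E_\mu D^k\mathcal F\|_{\rm HS}^2}{k!}\le1.$$
By Mehler's formula, these series converge at every $u\in X$. Error is measured in $L^2(\mu;Y)$.

In either model, a deterministic algorithm chooses real inputs, possibly adaptively. It observes the exact outputs and returns an arbitrary approximation. Let $n_G(\varepsilon)$ be the least number of evaluations that guarantees error at most $\varepsilon$ for all $G$-equivariant members of the class. Let $n_1(\varepsilon)$ be the corresponding number for the whole class. We write
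$$\Gamma(\varepsilon)=\frac{n_1(\varepsilon)}{n_G(\varepsilon)},\qquad N=\varepsilon^{-1/p},\qquad T=\log N,$$
and call $\Gamma$ the *gain*. All statements concern $\varepsilon\to0$, and constants may depend on the fixed data above.

### 2.3 Spatial, Internal, and Fixed-Degree Gains

Define
$$h(a,\kappa)=a-\kappa+\kappa\log\frac\kappa a,\qquad \varphi(a,\kappa)=2\operatorname{sgn}(a-\kappa)\sqrt{h(a,\kappa)}.$$
The function $\varphi$ is continuous and strictly decreasing in $\kappa\ge0$, with $\varphi(a,0)=2\sqrt a$.

**Theorem 2.1 (Continuous spatial symmetry).** *Suppose $\kappa>0$. In both models,*
$$n_G(\varepsilon)=Ne^{(\varphi(a,\kappa)+o(1))\sqrt T},\qquad n_1(\varepsilon)=Ne^{(2\sqrt a+o(1))\sqrt T}.$$

**Theorem 2.2 (Internal and finite symmetry).** *Suppose $\kappa=0$, and set*
$$B_G(N)=Ne^{2\sqrt{aT}}\,T^{-(3+\dim G)/4}.$$
*In the uniform model,*
$$cB_G(N)\le n_G(\varepsilon)\le CB_G(N)(1+\dim G\cdot\log T),$$
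*and consequently*
$$\frac{c\,T^{\dim G/4}}{1+\dim G\cdot\log T}\le\Gamma(\varepsilon)\le C\,T^{\dim G/4}.$$
*In the Gaussian model, $cB_G(N)\le n_G(\varepsilon)\le CTB_G(N)$.*

Thus $\Gamma=\varepsilon^{-o(1)}$ in both models for every admissible group. The gain exceeds all powers of $\log(1/\varepsilon)$ if and only if the identity component of $G$ moves points of $\Omega$.

There is also a transition at $\kappa=a$. Unconstrained *linear* operators already require at least $cN$ evaluations, by Lemma B.1. When $\kappa>a$, the full nonlinear equivariant class is asymptotically cheaper to learn than they are.

**Theorem 2.3 (Fixed degree).** *Suppose $\kappa>0$ and $Y=X$, and let $k>2m$ be odd. If the uniform class is restricted to polynomials of degree at most $k$, then*
$$n_G(\varepsilon)=N^{1-\kappa/k+o(1)},\qquad n_1(\varepsilon)=N^{1+o(1)}.$$

All upper bounds are attained by equivariant polynomials in finitely many spectral coefficients. These are equivariant DeepONets. The observation is a spectral projection, the branch is polynomial, and the trunk is a basis of the finite-dimensional invariant space spanned by the outputs.

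### 2.4 Unisolvent Families of Orbits

Both models reduce to the finite-dimensional $G$-invariant space
$$\mathcal P_N=\operatorname{span}\{u^\nu:x^\nu\le N\}=\operatorname{span}\{H_\nu:x^\nu\le N\}.$$
Let $D(N)$ be its dimension and $I(N)$ the dimension of its space of invariants. Let $M(N)$ be the least number of orbits whose union is *unisolvent* for $\mathcal P_N$, meaning that no nonzero element vanishes on it. Invariants give the lower bounds, and unisolvent orbits give the upper bounds. The main work is to show that $I(N)$ and $M(N)$ nearly agree.

Informally, most monomials in $\mathcal P_N$ have on the order of $\sqrt T$ factors. If the largest factors have weight about $e^U$, then an orbit supplies about $e^{\kappa U}$ independent values. Lowering $U$ makes each orbit less informative, but also leaves fewer monomials to learn. The constant $\varphi$ comes from the worst choice of $U$.

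## 3 BENCHMARK SYMMETRIES

Table 3.1 evaluates the gain for the four actions studied by Anonymous (2026). Each has $d=2$. We display $a=1$, although every $a>0$ occurs for suitable $\tau$ and $R$.

Table 3.1: Asymptotic gains in the uniform model at $a=1$, with exponents rounded

| Problem | Group | $\kappa$ | Gain $\Gamma$ |
|---|---|---|---|
| Allen–Cahn | $\mathrm{SO}(3)\times\mathbb Z_2$ | $3/2$ | $\exp((2.66+o(1))\sqrt T)$ |
| Shallow water | $\mathrm{SO}(3)$ | $3/2$ | $\exp((2.66+o(1))\sqrt T)$ |
| Thermoelasticity | $\mathrm O(2)$ | $1/2$ | $\exp((1.22+o(1))\sqrt T)$ |
| Gross–Pitaevskii | $\mathrm U(2)\times D_2$ | $0$ | between $cT/\log T$ and $CT$ |

The group of largest dimension gives the smallest gain. This is qualitatively consistent with the reported experiments. The table concerns worst cases over classes with these symmetries, and does not predict the error for an individual PDE.

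## 4 DISCUSSION AND CONCLUSIONS

For the analytic classes considered here, the leading effect of a continuous spatial symmetry depends on the group only through $\kappa$. It does not depend on the output space or on whether the action is transitive. The polynomial gain at fixed degree disappears as the degree grows.

These results concern information, and make no claim about optimization or running time. The uniform algorithm samples near the origin and is ill-conditioned. The Gaussian algorithm obeys the stability inequality (B.2), but samples from a reweighted version of $\mu$. If uniform error is measured only on real inputs, Remark B.1 gives the same algebraic rate, but we do not determine the second-order constant. Noisy data and sampling directly from $\mu$ remain open.

## A REQUISITE THEORY

Integrals over $G$ use normalized Haar measure.

### A.1 Decay of Equivariant Traces

Fix a Riemannian metric on $G/G_{\rm int}$. Let $r(g)$ be the distance from the image of $g$ to the identity, capped at $1$. The set $\{r\le y\}$ has measure at most $Cy^m$. For $l\ge0$, put
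$$w_l=\exp\big(-(e^{-l}S)^{2/d}\big).$$
This is a heat operator of $A$ at a time proportional to $e^{-2l/d}$. It is at least $e^{-1}$ on modes with $x_j\le e^l$.

**Lemma A.1.** *For all $l\ge 0$ and $g\in G$,*
$$|\operatorname{tr}(gw_l)|\le Ce^l\min\{1,e^{-l/d}/r(g)\}.$$

*Proof.* Embed $\Omega$ smoothly in Euclidean space by $\iota$. For $r(g)>0$, set $f_g=(\iota\circ g-\iota)/r(g)$. This family is bounded in $C^3$. Each element of its $C^2$ closure is either a nonzero multiple of $\iota\circ g-\iota$ for a nontrivial isometry, or the image under $d\iota$ of a nonzero Killing field.

On a connected manifold, isometries and Killing fields are determined by their first jet at a point. Compactness therefore gives $|f_g|+|df_g|\ge c$ everywhere. Cover $\Omega$ by finitely many sufficiently small coordinate boxes. On each box, either $|f_g|$ or the modulus of one partial derivative of one component is bounded below by a fixed constant. Fubini's theorem gives
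$$\operatorname{vol}\{y:\operatorname{dist}(y,gy)\le\lambda r(g)\}\le C\lambda\qquad(\lambda>0).$$
Integrating (A2) along the graph of $g$ now yields $|\operatorname{tr}(ge^{-tA})|\le Ct^{-d/2}\min\{1,\sqrt t/r(g)\}$. The assertion for bounded $l$ is immediate. □

### A.2 Orbit Leverage

In this subsection we use finitely many eigenspaces. Expectations take the variables $x_j^pu_j$ to be independent standard normals, which makes sense for every $p>0$.

Call a nonnegative diagonal operator $\Theta=(\Theta_\nu)$ *admissible* if its entries decay geometrically with the degree and depend only on the degrees of $\nu$ in each eigenspace. Writing $H=(H_\nu)$, define
$$L_u=\int_GH(gu)H(gu)^\top dg,\qquad \Phi(\Theta)=\mathbb E\|\Theta^{1/2}L_u\Theta^{1/2}\|,\qquad k_\Theta(u,v)=\sum_\nu\Theta_\nu H_\nu(u)H_\nu(v).$$
The norm inside the expectation equals that of the positive operator on $L^2(G)$ with kernel $k_\Theta(gu,g'u)=k_\Theta(u,g^{-1}g'u)$. Hence $\Phi$ is monotone, homogeneous and subadditive, and Young's inequality gives
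$$\Phi(\Theta)\le\int_G\mathbb E|k_\Theta(u,gu)|\,dg.\tag{A.1}$$
Let $\Pi_N$ be the projection onto $\mathcal P_N$, and abbreviate $\Phi(N)=\Phi(\Pi_N)$. Since $\mathcal P_N$ contains the constants and $\mathbb EL_u$ is the identity, $1\le\Phi(N)\le D(N)$.

**Lemma A.2.** *We have*
$$M(N)\le\Phi(N)\Big(2+\log\frac{D(N)}{\Phi(N)}\Big).$$
*The same inequality holds for the corresponding quantities of the degree-at-most-$k$ part of $\mathcal P_N$.*

*Proof.* Let $Q$ be the subspace vanishing on the orbits chosen so far. The compression of $L_u$ to $Q$ has expected trace $\dim Q$ and expected norm at most $\Phi$. For some $u$, its rank is therefore at least $\dim Q/\Phi$. Its kernel consists of the elements of $Q$ that vanish on $Gu$. After $\lceil\Phi\log(D/\Phi)\rceil$ such choices, $\dim Q\le\Phi$. At most $\Phi$ further orbits reduce $Q$ to zero. □

For a complex function $\rho$ of $S$, with eigenvalues $\rho_j$, write $k_\rho(u,v)=\sum_\nu\rho^\nu H_\nu(u)H_\nu(v)$.

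**Lemma A.3.** *If $\rho$ has finite rank and $\|\rho\|\le b<1$, then*
$$\mathbb E|k_\rho(u,gu)|\le\exp\big(\operatorname{Re}\operatorname{tr}(g\rho)+C_b\|\rho\|_{\rm HS}^2\big).$$

*Proof.* In each eigenspace, diagonalize $(g+g^{-1})/2$, with eigenvalues $c_j\in[-1,1]$. In the corresponding standard normal coordinates $\xi_j$, Mehler's formula reads
$$k_\rho(u,gu)=\prod_j(1-\rho_j^2)^{-1/2}\exp\Big(\frac{\rho_jc_j-\rho_j^2}{1-\rho_j^2}\,\xi_j^2\Big).$$
Its expected modulus is $\prod_j|1-\rho_j^2|^{-1/2}(\operatorname{Re}q_j)^{-1/2}$, where
$$q_j=\frac{1-2\rho_jc_j+\rho_j^2}{1-\rho_j^2}=\frac{1+c_j}2\cdot\frac{1-\rho_j}{1+\rho_j}+\frac{1-c_j}2\cdot\frac{1+\rho_j}{1-\rho_j}.$$
The last expression gives $\operatorname{Re}q_j\ge(1-b)/(1+b)$, so the Gaussian integrals converge. Since $q_j=1-2\rho_jc_j+O_b(|\rho_j|^2)$, taking logarithms proves the claim. □

### A.3 A Variational Problem

For $a,\kappa>0$, define
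$$\Psi_\kappa(v,\beta)=\beta+a\int_0^ve^{-\beta y}dy-\kappa v.$$

**Lemma A.4.** *(i) There are $v_*>0$ and $\beta_*\in\mathbb R$ such that*
$$a\int_0^{v_*}ye^{-\beta_*y}dy=1,\qquad \Psi_\kappa(v_*,\beta_*)=\varphi(a,\kappa).$$
*(ii) For every $v\ge0$, there is a $\beta$ with $|\beta|\le2\sqrt h$ and $\Psi_\kappa(v,\beta)\le\varphi(a,\kappa)$.*

*Proof.* If $\kappa=a$, take $\beta=\beta_*=0$ and $v_*=\sqrt{2/a}$. Otherwise take $\beta_*=\varphi/2$ and $v_*=\log(a/\kappa)/\beta_*$. The two expressions in (i) equal $h/\beta_*^2=1$ and $\beta_*+h/\beta_*=\varphi$.

If $\kappa<a$, then $\Psi_\kappa(\cdot,\beta_*)$ is concave with maximum at $v_*$, which gives (ii).

If $\kappa>a$, put $b=\log(\kappa/a)$. For $v\ge b/(2\sqrt h)$, we have $\Psi_\kappa(v,-b/v)=-b/v-vh/b\le-2\sqrt h$. For smaller $v$, take $\beta=-2\sqrt h$. Then $ae^{-\beta y}\le\kappa$ on $[0,v]$, so $\Psi_\kappa(v,\beta)\le\beta$. □

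## B REDUCTIONS AND PROOFS

### B.1 From Operators to Polynomials

**Lemma B.1 (Lower reduction).** *Let $N_1<N$, and let $\mathcal V\subset\mathcal P_{N_1}\otimes Y$ be a finite-dimensional space of equivariant maps. Suppose each point evaluation has rank at most $b$ on $\mathcal V$. Then $n_G(N^{-p})\ge\dim\mathcal V/b$ in both models. In particular, $n_G(N^{-p})\ge I(cN)$.*

*Proof.* Run an algorithm on the zero operator. If it makes fewer than $\dim\mathcal V/b$ queries, some nonzero $\mathcal F\in\mathcal V$ vanishes at all of them. Scale $\mathcal F$ to have class norm one. The algorithm cannot distinguish $\mathcal F$ from $-\mathcal F$, so its error is at least the error norm of $\mathcal F$.

We claim that this norm is at least $N_1^{-p}$. In the Gaussian model, this follows from the definitions. In the uniform model, fix $\|z\|\le1$. The entire function $\zeta\mapsto N_1^\zeta\mathcal F(S^{-\zeta}z)$ is bounded on $\operatorname{Re}\zeta\le p$, since all weights are at most $N_1$. On the boundary line, it is bounded by $N_1^p\sup_K\|\mathcal F\|$. The Phragmén–Lindelöf principle at $\zeta=0$ proves the claim.

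For the last assertion, the assumption on $Y$ provides a nonzero equivariant map $J$ that is either constant or linear in the coordinates of one eigenspace. Take $\mathcal V=\{fJ:f\in\mathcal P_{cN}\text{ invariant}\}$ with $c$ small, and $b=1$. □

**Lemma B.2 (Uniform upper reduction).** *In the uniform model, $n_G(\varepsilon)\le M(N)$ for every $N$ with $N^{-p}<\varepsilon$.*

*Proof.* Let $F_\nu$ denote the Taylor coefficients at zero. We use a multiplier of the type introduced by Babenko (1958):
$$V_N\mathcal F(u)=\sum_{x^\nu\le N}\big(1-(x^\nu/N)^{2p}\big)F_\nu u^\nu.$$
For finitely supported $z$ with $\|z\|<1$, absolute convergence gives
$$(\mathcal F-V_N\mathcal F)(S^{-p}z)=N^{-p}\sum_\nu e^{-p|\log x^\nu-T|}F_\nu z^\nu=N^{-p}\int_{\mathbb R}e^{-itT}\mathcal F(S^{it}z)\frac{p\,dt}{\pi(p^2+t^2)}.$$
Since $S^{it}$ is unitary, continuity gives $\sup_K\|\mathcal F-V_N\mathcal F\|\le N^{-p}$.

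It remains to recover the retained coefficients to arbitrary accuracy. Choose points $z_1,\dots,z_{M(N)}$ whose orbits are jointly unisolvent. By projection and a common dilation, we may assume that they involve only modes with $x_j\le N$ and have norm at most $1/2$. Each coefficient functional on $\mathcal P_N$ is a fixed finite linear combination of evaluations at points $gz_i$.

Query $\mathcal F$ at $S^{-t}z_i$. By equivariance, this reveals $\mathcal F(S^{-t}gz_i)$ for all $g$. Let $N_+$ be the least weight exceeding $N$. Cauchy's estimates give, uniformly over the class,
$$\mathcal F(S^{-t}gz_i)=\sum_{x^\nu\le N}(x^\nu)^{-t}F_\nu(gz_i)^\nu+O_N(N_+^{-t}).$$
We thus recover each retained $F_\nu$ with error $O_N((N/N_+)^t)$, and may take $t$ as large as needed. Averaging the resulting polynomial over $G$ makes it equivariant without increasing the error. □

The next proof applies weighted sampling (Cohen & Migliorati, 2017) and regularized leverage (Bach, 2017) to whole orbits. We use the following matrix Chernoff bound (Tropp, 2012). Consider $n$ independent positive semidefinite $D\times D$ matrices with identity mean and norm at most $b$. Their average has an eigenvalue below $1/2$ with probability at most $De^{-n/(8b)}$.

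**Lemma B.3 (Gaussian upper reduction).** *In the Gaussian model,*
$$n_G(10N^{-p})\le CT\sum_{i\ge0}e^{-2pi}\,\Phi(e^iN).\tag{B.1}$$

*Proof.* We have $\sum_\nu(x^\nu)^{-\sigma}<\infty$ for every $\sigma>1$. Since $2p>1$, we can choose $N'=N^{O(1)}\ge N$ so that the invariant function
$$\tau(u)=\sum_{x^\nu>N'}(x^\nu)^{-2p}H_\nu(u)^2$$
has mean at most $N^{-2p}$. Moreover, $\log D(N')=O(T)$.

On $\mathcal P_{N'}$, set $\Theta_\nu=(1+(x^\nu/N)^{2p})^{-1}$. Then $\Theta\le C\sum_ie^{-2pi}\Pi_{e^iN}$. Draw $u_1,\dots,u_n$ independently from $\varrho\,d\mu$, where
$$\varrho(u)=\frac12+\frac{\|\Theta^{1/2}L_u\Theta^{1/2}\|}{2\Phi(\Theta)}.$$
The matrices $\mathrm{Id}-\Theta+\Theta^{1/2}L_{u_i}\Theta^{1/2}/\varrho(u_i)$ have identity mean and norm at most $1+2\Phi(\Theta)$. Take $n=\lceil8(1+2\Phi(\Theta))\log(4D(N'))\rceil$, and write
$$\mathcal E(f)=\frac1n\sum_i\frac1{\varrho(u_i)}\int_G\|f(gu_i)\|^2dg.$$
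By the Chernoff and Markov inequalities, some draw satisfies both
$$\|f\|_{L^2}^2\le2\mathcal E(f)+N^{-2p}\|f\|_{\mathcal H}^2\quad(f\in\mathcal P_{N'}),\qquad \frac1n\sum_i\frac{\tau(u_i)}{\varrho(u_i)}\le4N^{-2p}.$$

Split $\mathcal F$ at weight $N'$. Apply the first inequality coordinatewise to the low part. Bound the high part pointwise by Cauchy–Schwarz and use the second inequality. This gives
$$\|\mathcal F\|_{L^2}^2\le4\mathcal E(\mathcal F)+17N^{-2p}\|\mathcal F\|_{\mathcal H}^2.\tag{B.2}$$
For equivariant $\mathcal F$, the orbit integral in $\mathcal E$ equals $\|\mathcal F(u_i)\|^2$. Any equivariant member of the class that matches the data therefore has error at most $2\sqrt{17}N^{-p}$. Truncating it to weight $N$ preserves equivariance and adds at most $N^{-p}$. □

### B.2 Few Orbits Suffice

**Proposition B.1.** *Suppose $0<\kappa''<\kappa'<\kappa$. Then, for large $N$,*
$$\Phi(N)\le CT^{2m}Ne^{\varphi(a,\kappa'')\sqrt T}.$$
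*For each fixed $q\ge2m$, the projection onto the degree-at-most-$q$ part of $\mathcal P_N$ satisfies $\Phi\le CT^qN^{1-\kappa'/q}$.*

*Proof.* Fix $q\ge2m$ and put $\eta=\kappa'/q$, so that $d\eta<1/2$. Lemma A.1 implies
$$b_l(g):=|\operatorname{tr}(gw_l)|+e^{l/2}\le Ce^{(1-\eta)l}r(g)^{-d\eta}.\tag{B.3}$$
Truncate each $w_l$ at a spectral cutoff beyond $N$, so large that the discarded trace is at most $1$. This preserves (B.3) and makes the operators below finite-rank.

Give the variable $u_j$ the *level* $\lceil\log x_j\rceil$. Group the indices $\nu$ with $x^\nu\le N$ and degree greater than $q$ according to their $q$ highest levels $l_1\ge\dots\ge l_q$, counted with multiplicity. There are $O(T^q)$ groups. Fix one, let $\Pi$ be its projection, and put $U=l_q$ and $L=\sum_il_i$.

For $|\delta|\le\min\{\eta,\theta/2\}$, define
$$\rho_0=S^{-1-\delta}\mathbf 1_{S\le e^U},\qquad \rho=\rho_0+\sum_{i=1}^qz_iw_{l_i}.$$
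Let $\Theta_\nu$ be the coefficient of $z_1\cdots z_q$ in $\rho^\nu$. This defines an admissible operator.

For $\nu$ in the chosen group, one term of $\Theta_\nu$ assigns the $w_{l_i}$ to the $q$ highest factors and $\rho_0$ to the others. The other factors have total weight at most $Ne^{q-L}$. All terms are nonnegative, so
$$\Pi\le C(Ne^{-L})^{1+\delta}\,\Theta.\tag{B.4}$$
This is a form of Rankin's trick, and $\delta$ may be negative.

For each $g$, extract $k_\Theta(u,gu)$ from $k_\rho(u,gu)$ by Cauchy's formula on the circles $|z_i|=c/b_{l_i}(g)$. For a small fixed $c$, on these circles we have
$$\|\rho\|\le x_1^{-3/4}+qc<1,\qquad\|\rho\|_{\rm HS}\le C,\qquad\operatorname{Re}\operatorname{tr}(g\rho)\le\operatorname{tr}\rho_0+qc.$$
The middle bound uses $\sum_jx_j^{-3/2}<\infty$ and $\|w_l\|_{\rm HS}^2\le Ce^l$. Lemma A.3 and (B.3) give
$$\mathbb E|k_\Theta(u,gu)|\le Ce^{\operatorname{tr}\rho_0}\prod_ib_{l_i}(g)\le Ce^{\operatorname{tr}\rho_0+(1-\eta)L}\,r(g)^{-d\kappa'}.\tag{B.5}$$
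The right side is integrable over $G$, because $d\kappa'<m$.

Partial summation in (2.1) gives $\operatorname{tr}\rho_0=a\int_0^Ue^{-\delta y}dy+O(1)$, uniformly in $U$ and $\delta$. Combine (A.1), (B.4) and (B.5), using $L\ge qU$ and $\eta+\delta\ge0$:
$$\Phi(\Pi)\le CN\exp\Big(\delta T+a\int_0^Ue^{-\delta y}dy-(\kappa'+q\delta)U\Big).$$
Apply Lemma A.4(ii) with $\kappa''$ and $v=U/\sqrt T$, and set $\delta=\beta/\sqrt T$. Since $\beta$ is uniformly bounded, for large $T$ this choice is allowed and $\kappa'+q\delta\ge\kappa''$. The exponent is then at most $\sqrt T\,\Psi_{\kappa''}(v,\beta)\le\varphi(a,\kappa'')\sqrt T$.

For indices of degree at most $q$, record all levels, use one variable $z_i$ per factor, and take $\rho_0=0$. Then $\Pi\le C\Theta$ and $L\le T+q$. The estimate (B.5) gives $\Phi(\Pi)\le CN^{1-\eta}$. Summing over groups proves both assertions, with $q=2m$ for the first. □

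### B.3 Many Invariants Remain

Assume $m\ge1$. Decompose $X$ orthogonally into real irreducible subspaces $V_i$, each contained in an eigenspace of $S$ with eigenvalue $x(i)$. By (2.1),
$$\dim V_i\le Cx(i)^{1-\theta}.\tag{B.6}$$
A tensor product of distinct $V_i$ embeds in the polynomials by multiplication of linear forms. Different sets of indices give independent subspaces.

For large $U_1\le U$, let $E$ be the sum of the $V_i$ with $U_1-1<\log x(i)\le U_1$. Then $\dim E\asymp e^{U_1}$. Let $W_0$ be the direct sum of the products $V_{i_1}\otimes\dots\otimes V_{i_{k_0}}$ over a nonempty set of tuples with all $x(i)\le e^U$. We allow $k_0=0$ and $W_0=\mathbb R$. For $k_1\ge m+1$, set
$$W=W_0\otimes E^{\otimes k_1},\qquad \ell=k_0+k_1.$$
The summands of $W\otimes W$ are indexed by $2\ell$-tuples. Suppose that, for each pair of positions, the summands with equal indices there account for a fraction at most $\pi$ of the total dimension.

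**Lemma B.4.** *The summands of $W\otimes W$ with pairwise distinct indices yield at least*
$$\frac{(\dim W)^2}{(2\ell)!}\Big(c\,\ell^{-\dim G}e^{-\kappa U}-C\ell^2\pi e^{-\kappa U_1}\Big)$$
*linearly independent invariant polynomials, all homogeneous of degree $2\ell$.*

*Proof.* Split a Lie algebra element as $\xi_0+\xi_1$, with $\xi_0$ internal and $\xi_1$ in a fixed complement of dimension $m$. By (A3), its norm on $W$ is at most $C\ell(|\xi_0|+e^{U/d}|\xi_1|)$. Hence the real character $\chi_W$ is at least $\frac12\dim W$ on a set of measure at least $c\ell^{-\dim G}e^{-\kappa U}$. It follows that
$$\dim(W\otimes W)^G=\int_G\chi_W^2\ge c(\dim W)^2\ell^{-\dim G}e^{-\kappa U}.$$

We now discard repeated indices. For positive finite-trace $B$ commuting with $G$, the integral $\int_G\operatorname{tr}(gB)^{2m}dg$ is the trace of $B^{\otimes2m}$ on the invariants. It is therefore monotone in $B$. The projection onto $E$ is at most $e\,w_{U_1}$, so Lemma A.1 gives
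$$\int_G\chi_E^{2m}\le Ce^{2mU_1}\int_G\min\{1,e^{-U_1/d}/r(g)\}^{2m}dg\le C(\dim E)^{2m}e^{-\kappa U_1}.$$

Fix a pair of positions. At least $2m$ copies of $E$ lie elsewhere, so the summands with equal indices at that pair form a representation $Q\otimes E^{\otimes2m}$. Since $|\chi_Q|\le\dim Q$, it contains at most $C\pi(\dim W)^2e^{-\kappa U_1}$ independent invariants. Subtract this for every pair. Each remaining set of indices occurs in at most $(2\ell)!$ orders. □

**Proposition B.2.** *If $\kappa>0$, then $I(N)\ge N\exp((\varphi(a,\kappa)-o(1))\sqrt T)$.*

*Proof.* Take $v_*,\beta_*$ from Lemma A.4, and put $U=v_*\sqrt T$ and $\delta=\beta_*/\sqrt T$. Give each index with $T^{1/4}<\log x(i)\le U$ the probability
$$Z^{-1}\,x(i)^{-1-\delta}\dim V_i,$$
where $Z$ normalizes the sum. Let $\bar y$ be the mean of $\log x(i)$. By (2.1) and Lemma A.4(i),
$$Z=\sqrt T\Big(a\int_0^{v_*}e^{-\beta_*y}dy+o(1)\Big),\qquad Z\bar y=T(1+o(1)).$$

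Set $k_0=\lfloor(T/2-T^{4/5})/\bar y\rfloor$, so that $2k_0\sim Z$. The sum of $k_0$ independent copies of $\log x(i)$ has mean $T/2-T^{4/5}+O(\sqrt T)$ and variance $O(T^{3/2})$. By Chebyshev's inequality and the pigeonhole principle, it lies with probability at least $1/T$ in some interval $[L-1,L]$ satisfying
$$\tfrac12T^{4/5}\le T/2-L\le2T^{4/5}.$$
Define $W_0$ using the tuples in this event. On this event, the probability of a tuple is within a bounded factor of its dimension times $Z^{-k_0}e^{-(1+\delta)L}$. Thus
$$\dim W_0\ge cT^{-1}Z^{k_0}e^{(1+\delta)L}.$$

Fill the remaining weight by choosing $k_1=\lceil(T/2-L)/U\rceil$ and $U_1=(T/2-L)/k_1$. Then $k_1\asymp T^{3/10}$ and $0\le U-U_1=O(T^{1/5})$. Every summand of $W\otimes W$ has weight at most $N$.

The distribution of its tuples by dimension is at most $CT^2$ times a product distribution. By (B.6), every atom of every factor of that product has mass at most $Ce^{-\theta T^{1/4}}$. We may therefore take $\pi=CT^2e^{-\theta T^{1/4}}$. Since $U-U_1=o(T^{1/4})$, the negative term in Lemma B.4 is negligible.

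Finally,
$$2\log\dim W\ge2k_0\log Z+T+\delta T-O(T^{3/10}),\qquad \log(2\ell)!=2k_0\log(2k_0/e)+o(\sqrt T).$$
Using $2k_0\sim Z$, we conclude that
$$\log I(N)\ge T+\delta T+Z-\kappa U-o(\sqrt T)=T+\sqrt T\,\Psi_\kappa(v_*,\beta_*)-o(\sqrt T).$$
Lemma A.4(i) completes the proof. □

### B.4 Internal and Finite Groups

For the trivial group, the next result recovers the order of growth in Oppenheim's theorem.

**Proposition B.3.** *If $m=0$, then $I(N)\asymp B_G(N)$ and $\Phi(N)\le CB_G(N)$.*

*Proof.* Elements outside $G_{\rm int}$ have $r(g)=1$. By Lemma A.1, (A4) therefore holds on all of $G$. Taking its Mellin transform and using (2.1), we find that
$$\operatorname{tr}(gS^{-1-\zeta})-a\psi(g)/\zeta\tag{B.7}$$
extends holomorphically to a disk $|\zeta|<2t_0\le1/4$, with a bound uniform in $g$.

Let $i_y$ be the dimension of the invariants of weight exactly $e^y$. For $\operatorname{Re}\zeta>0$ in that disk, Molien's formula gives
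$$\sum_yi_ye^{-(1+\zeta)y}=\int_G\exp\Big(\sum_{n\ge1}\frac{\operatorname{tr}(g^nS^{-n(1+\zeta)})}n\Big)dg=\int_Ge^{a\psi(g)/\zeta+\mathcal R(\zeta,g)}dg.$$
Here $\mathcal R$ is holomorphic and uniformly bounded on the disk, and is real for real $\zeta$.

Choose a function $\omega(y)=\int_{-t_0}^{t_0}\widehat\omega(t)e^{-ity}dt$ with $\omega(y)\asymp(1+y^2)^{-1}$. A sum of two suitably shifted Fejér kernels works. Then $\widehat\omega$ is continuous and $\widehat\omega(0)>0$. Set $\delta=\sqrt{a/T}$, and let $\lambda$ be the measure with mass $i_ye^{-(1+\delta)y}$ at $y$. For every real $T'$,
$$\int\omega(y-T')\,d\lambda(y)=\int_G\int_{-t_0}^{t_0}\widehat\omega(t)\exp\Big(itT'+\frac{a\psi(g)}{\delta+it}+\mathcal R(\delta+it,g)\Big)dt\,dg.\tag{B.8}$$

By faithfulness, $\psi(g)=1$ only at the identity, and $\psi(\exp\xi)=1-Q(\xi)+O(|\xi|^4)$ with $Q$ positive definite. If $|g|$ denotes the distance to the identity in $G$, capped at $1$, then
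$$\operatorname{Re}\frac{a\psi(g)}{\delta+it}\le\frac a\delta-\frac c\delta\big(|g|^2+\min\{1,t^2/\delta^2\}\big).\tag{B.9}$$
Thus (B.8) is at most $Cb_T$ for every $T'$, where $b_T=e^{a/\delta}\delta^{(3+\dim G)/2}$.

For $T'=T$, substitute $t=\delta^{3/2}\tau$ and $g=\exp(\delta^{1/2}\xi)$. By (B.9), the region where $|t|>\delta$ or $g$ is outside a fixed neighborhood of the identity is negligible. On the remaining region, (B.9) supplies a Gaussian majorant, and
$$itT+\frac{a\psi(g)}{\delta+it}-\frac a\delta\longrightarrow-a\tau^2-aQ(\xi).$$
Also, $\mathcal R(\delta+it,g)=\mathcal R(0,g)+o(1)$ there, with $\mathcal R(0,g)$ real and bounded. Dominated convergence shows that (B.8) is at least $cb_T$.

The upper bound shows that every unit interval has $\lambda$-mass at most $Cb_T$. The lower bound and the decay of $\omega$ then give $\lambda([T-C_1,T+C_1])\ge c'b_T$ for a fixed $C_1$. Consequently,
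$$I(N)\le CN^{1+\delta}b_T,\qquad I(e^{C_1}N)\ge cN^{1+\delta}b_T.$$
We have $N^{1+\delta}b_T\asymp B_G(N)\asymp B_G(e^{C_1}N)$, which proves the first assertion.

For the second, take $\Theta_\nu=(x^\nu)^{-1-\delta}\omega(\log x^\nu-T)$ on the modes below a cutoff exceeding $N$. Then $\Pi_N\le CN^{1+\delta}\Theta$, and on these modes
$$k_\Theta=\int\widehat\omega(t)e^{itT}k_{S^{-1-\delta-it}}\,dt.$$
Apply (A.1) and Lemma A.3, and let the cutoff tend to infinity. The estimates (B.7) and (B.9) give $\Phi(N)\le CN^{1+\delta}b_T$. □

### B.5 Proofs of the Main Theorems

*(Proof of Theorem 2.2).* Lemma B.1 and Proposition B.3 give the lower bounds. Applied to the trivial group, the proposition also gives $D(N)\asymp B_G(N)T^{\dim G/4}$.

The function $z\mapsto z(2+\log(D/z))$ increases on $(0,D]$. Since $\Phi\le\min\{D,CB_G\}$, Lemma A.2 yields
$$M(N)\le CB_G(N)(1+\dim G\cdot\log T).$$
Lemma B.2, used with $2N$, gives the uniform upper bound. The bounds on $\Gamma$ follow by comparison with the trivial group.

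For the Gaussian bound, note that $B_G(e^iN)\le e^{i+C\sqrt i}B_G(N)$. Since $2p>1$, the sum in (B.1) is at most $CB_G(N)$. □

*(Proof of Theorem 2.1).* The formula for $n_1$ follows from Theorem 2.2 for the trivial group. The lower bound for $n_G$ follows from Lemma B.1 and Proposition B.2.

For the upper bound, insert Proposition B.1 into Lemmas A.2 and B.2, or into Lemma B.3. We have $\log D(N)=O(T)$, and the sum in (B.1) is controlled as above. In both models, for every $0<\kappa''<\kappa$,
$$n_G(\varepsilon)\le CT^{2m+1}Ne^{\varphi(a,\kappa'')\sqrt T}.$$
Letting $\kappa''\uparrow\kappa$ finishes the proof. □

*(Proof of Theorem 2.3).* The proof of Lemma B.2 applies to the degree-at-most-$k$ part of $\mathcal P_N$. Lemma A.2 and Proposition B.1 with $q=k$ then give $n_G\le N^{1-\kappa/k+o(1)}$.

For the lower bound, apply Lemma B.4 with $k_0=0$, $k_1=(k+1)/2\ge m+1$ and $U=U_1=(T-1)/k$. By (B.6), we may take $\pi=Ce^{-\theta U}$. We obtain at least $c(\dim E)^{k+1}e^{-\kappa U}$ independent invariants on $E$, homogeneous of degree $k+1$.

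Their gradients are independent equivariant maps of degree $k$ and weight at most $N/e$. Each evaluation of these maps has rank at most $\dim E$. Lemma B.1 gives
$$n_G\ge c(\dim E)^ke^{-\kappa U}\ge cN^{1-\kappa/k}.$$

Without symmetry, linear functionals times a fixed output vector give $n_1\ge cN$. Lemma B.2 gives $n_1\le D(2N)=N^{1+o(1)}$. □

**Remark B.1 (Real inputs).** Suppose uniform error is measured only on the real points of $K$. The upper bounds persist. For a homogeneous polynomial $\mathcal F$, the value $\mathcal F((u+iv)/2)$ is a Fourier coefficient of $t\mapsto\mathcal F(u\cos t+v\sin t)$. Its supremum on the real points of $K$ therefore dominates its supremum on $K/2$.

Elements of $\mathcal P_N$ have degree $O(T)$, so restricting the invariants to one degree loses at most a factor $O(T)$. The lower bounds thus persist, up to that factor, with $R$ replaced by $R/2$. In particular, $n_G(\varepsilon)=Ne^{O(\sqrt T)}$ still holds for the full holomorphic class and every admissible group.
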